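# A short proof of the convergence rate of conditional geometric quantiles in multivariate time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimates of conditional geometric quantiles are usually analyzed by proving consistency and then expanding an estimating equation. We give a direct proof of the rate $\sqrt{p/(nb_n^k)}$ stated by Rai, Roy, Dattner and Deb (2026) for multivariate stochastic regression under functional dependence. A difference of two squares bounds the estimation error in terms of two kernel averages of bounded variables, both evaluated at the true quantile. One variance calculation controls both averages. The same calculation gives the central limit theorem for the conditional mean and the consistency of the volatility estimate. The separation hypothesis of the original theorem can be relaxed to a local condition on the error density, and an example shows that it cannot simply be deleted.

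**Keywords:** geometric quantiles, functional dependence, kernel regression, quadratic growth.

## 1. Introduction

Geometric quantiles (Chaudhuri, 1996) describe the center and the tails of a random vector through a convex minimization problem. Rai et al. (2026) estimate their conditional versions in the model

$$
Y_t=\mu(X_t)+\Sigma^{1/2}(X_t)e_t,\qquad t=1,\dots,n, \tag{1}
$$

where $Y_t\in\mathbb R^p$, the covariates $X_t\in\mathbb R^k$ are serially dependent, and $p,k$ are fixed. Their main quantile result, Theorem 4, gives the error rate $\sqrt{p/(nb_n^k)}$ at bandwidth $b_n$. The usual obstacle to such a result is that the Hessian of the objective is singular at every observation, yet has to be controlled near a random point.

This paper makes three contributions. First, we prove the rate from a deterministic inequality that involves only bounded functions at one fixed point. The proof needs no uniform law of large numbers, sample estimating equation or expansion of the sample score. Second, we obtain their two other limit theorems, for the mean and the volatility, from the same variance bound. Third, we extend the rate to Gaussian and Student errors, which the original separation hypothesis excludes.

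Section 2 discusses earlier work. Section 3 states the results, with Theorems 1, 2 and 4 numbered as in Rai et al. Section 4 gives the example, and Section 5 concludes. The proofs are in the Appendix and use no result from the cited papers.

## 2. Literature Review

For scalar data, Zhao and Wu (2008) proved asymptotic normality of the kernel mean estimate using the dependence measure of Wu (2005). Our variance calculation is their projection method, and $\Lambda_n$ below is essentially their $\Xi_n$. Rai et al. treat the multivariate mean through a martingale approximation. Since their errors are independent of the covariate process, we can condition on the covariates instead. What remains is the classical central limit problem for weighted sums (see Hájek and Šidák, 1967).

For independent data, Cheng and De Gooijer (2007) obtained a Bahadur representation of conditional geometric quantiles. Chaouch and Laïb (2013) and Chowdhury and Chaudhuri (2019) developed related theory for functional data. These papers prove more than a rate, using expansions of the score under inverse moment conditions. Rai et al. combine a uniform law of large numbers, an estimating equation, a Taylor expansion and convergence of the Jacobian. They take the kernel-weighted score to be centered, so its smoothing bias still has to be bounded, and we do this below. The convexity method of Niemiro (1992) and Hjort and Pollard (1993) avoids a separate consistency proof. It still requires a quadratic expansion of the objective and a passage from pointwise to uniform convergence.

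Closest to our argument are the growth inequalities for medians of Minsker and Strawn (2023, Theorem 2.3 and Corollary 2.5) and Schötz (2023, Theorem 6.15). In particular, Minsker and Strawn bound the distance to a sample median in terms of the gradient, with constants involving the first three sample moments. Theorem 3 follows the same principle. Our version allows weights and any quantile direction, has a curvature term that is an average of bounded matrices, and follows from one algebraic identity.

## 3. Methodology

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|W\|=(\mathbb E|W|^2)^{1/2}$. Constants $C$ do not depend on $n$. All results are pointwise, at a fixed $x$. Put

$$
b=b_n,\qquad N=nb^k,\qquad V_t=(x-X_t)/b,\qquad K_t=K(V_t),\qquad \sigma=\Sigma^{1/2}.
$$

### 3.1. Mathematical framework

We work in the setting of Rai et al.

* The $e_t$ are iid with mean zero, a finite nonsingular covariance matrix $\mathbb V_e$ and a density $f_e$. They are independent of the process $\{X_t\}$.
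* The covariates are $X_t=\mathcal G(\dots,\eta_{t-1},\eta_t)$ with iid $\eta_t$, and $X_t$ has density $f$. The conditional density of $X_{t+1}$ given the $\sigma$-field $\mathcal F_t$ generated by $\{\eta_s:s\le t\}$ is $f(\cdot\mid\mathcal F_t)$.
* Near $x$, the functions $f,\mu,\Sigma$ have bounded derivatives up to order two. Also $f(x)>0$ and $\Sigma(x)$ is positive definite. Hence $\sigma$ and $\sigma^{-1}$ have the same smoothness near $x$.
* The kernel $K$ is symmetric and Lipschitz, integrates to one, and vanishes for $|v|>R$. Set $\phi_K=\int K^2$ and $\psi_K=\frac12\int|v|^2K(v)\,dv$.

With $\mathcal P_lW=\mathbb E(W\mid\mathcal F_l)-\mathbb E(W\mid\mathcal F_{l-1})$, define

$$
\theta_i=\sup_z\|\mathcal P_0f(z\mid\mathcal F_i)\|,\qquad
\Theta_n=\sum_{i=1}^n\theta_i,\qquad
\Lambda_n=n\Theta_{2n}^2+\sum_{j\ge n}(\Theta_{n+j}-\Theta_j)^2 .
$$

Rai et al. add a derivative term to $\theta_i$. Omitting it only weakens the hypotheses. For consistency we assume

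$$
b+N^{-1}+\Lambda_n/n^2\to0, \tag{B0}
$$

and for rates we use their bandwidth condition

$$
b+nb^{k+4}+N^{-1}+\Lambda_n\Big(\frac{b^3}{n}+\frac1{n^2}\Big)\to0. \tag{B1}
$$

Their short-range assumption $\Theta_\infty<\infty$ gives $\Lambda_n\le2n\Theta_\infty^2$, so the terms involving $\Lambda_n$ then vanish automatically. We do not otherwise need that assumption.

### 3.2. Estimation and asymptotic theory for the conditional mean and volatility

The estimates are $\hat f=N^{-1}\sum_tK_t$ and

$$
\hat\mu(z)=\frac{\sum_tK((z-X_t)/b)\,Y_t}{\sum_tK((z-X_t)/b)},\qquad
\hat\Sigma(x)=\frac{1}{N\hat f}\sum_tK_t\,(Y_t-\hat\mu(X_t))^{\otimes2},
$$

where $a^{\otimes2}=aa^\top$. Let $\Upsilon=\sigma\mathbb V_e\sigma^\top$ and $\rho_\mu=\Delta\mu+2(D\mu)\nabla f/f$.

**Theorem 1.** *(i) Under (B0), $\hat\mu(x)\to\mu(x)$ in probability.*

*(ii) Under (B1),*

$$
\sqrt{N\hat f/\phi_K}\;\Upsilon(x)^{-1/2}\big[\hat\mu(x)-\mu(x)-b^2\psi_K\rho_\mu(x)\big]\xrightarrow{\ \mathcal D\ }\mathcal N_p(0,I).
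$$

**Theorem 2.** *Assume (B0), $\mathbb V_e=I$ and $\mathbb E|Y_0|^4<\infty$. Then $\hat\Sigma(x)\to\Sigma(x)$ in probability.*

Theorem 2 involves $\hat\mu$ only within distance $Rb$ of $x$. After rescaling by $b$, a fixed finite net suffices to control it there.

### 3.3. Estimation and asymptotic theory for conditional quantiles

Now let $K\ge0$, $|u|<1$ and $p\ge2$. All three conditions are used by Rai et al., the last through their assumption that the data are not collinear. The quantile $q_0=Q(u,x)$ and its estimate $\hat q$ minimize, respectively,

$$
M(q)=\mathbb E\big[\,|Y_0-q|+\langle u,Y_0-q\rangle\mid X_0=x\big],\qquad
M_n(q)=\frac1N\sum_tK_t\big[\,|Y_t-q|+\langle u,Y_t-q\rangle\big].
$$

The function $M$ is strictly convex and coercive. The function $M_n$ is convex, and it is coercive when $\hat f>0$. Any measurable choice of $\hat q$ is allowed.

Define two bounded functions on $\mathbb R^p$,

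$$
S(a)=\frac a{|a|}\quad(\text{with }S(0)=0),\qquad J(a)=\frac{I-S(a)S(a)^\top}{1+|a|},
$$

and the corresponding averages

$$
Z_n(q)=\frac1N\sum_tK_t\,[S(Y_t-q)+u],\qquad H_n(q)=\frac1N\sum_tK_t\,J(Y_t-q).
$$

The next result is deterministic and holds for every data set.

**Theorem 3.** *If $M_n(q+h)\le M_n(q)$, then*

$$
\lambda_{\min}(H_n(q))\,\frac{|h|}{1+|h|}\le2\,|Z_n(q)|.
$$

For the rate, we assume either of the following conditions. Write $y_0=\sigma(x)^{-1}(q_0-\mu(x))$.

**(S)** For some $\delta>0$, with probability tending to one, $|Y_t-\hat q|\ge\delta$ for all $t\le n$ with $K_t>0$.

**(D)** For some constant $c$, $\displaystyle\int_{|y-y_0|\le1}\frac{|f_e(y)-c|}{|y-y_0|^2}\,dy<\infty$.

**Theorem 4 (main theorem).** *(i) Under (B0), $\hat q\to Q(u,x)$ in probability.*

*(ii) Under (B1) and either (S) or (D),*

$$
|\hat q-Q(u,x)|=O_{\mathbb P}\Big(\sqrt{p/(nb_n^k)}\Big).
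$$

The proof applies Theorem 3 at $q=q_0$. There $H_n$ has a positive definite limit and $Z_n=O_{\mathbb P}(N^{-1/2})$.

The case (S) contains the theorem of Rai et al. Their Theorem 4 inherits from their Theorem 3 the hypothesis $\min_tK_t|Y_t-\bar q|\ge\delta$, with $\delta$ independent of $n$. Here $\bar q$ is the limit of their algorithm, which they identify with $\hat q$. Since $K$ is bounded, this implies (S). We work with the minimizer itself, and neither use nor reprove the convergence of the algorithm.

The proof shows that (S) implies (D). Condition (D) also holds if $f_e$ is Hölder continuous at $y_0$, or if $p\ge3$ and $f_e$ is bounded near $y_0$. It therefore covers Gaussian and Student errors for every $p\ge2$.

## 4. A short example

Some hypothesis such as (S) or (D) is needed in Theorem 4(ii), even for independent data with a bounded error density.

**Proposition 1.** *Let $Y_t=(X_t,0)^\top+\xi_t$, where the $X_t$ are uniform on $[-1,1]$, the $\xi_t$ are uniform on $[0,1]^2$, and all are independent. Take $x=0$, $u=-\mathbb ES(\xi_0)$ and $b=(n\log n)^{-1/5}$. Then the assumptions of Section 3.1 and (B1) hold, but $\sqrt N\,|\hat q-q_0|\to\infty$ in probability.*

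Here the quantile is a corner of the support, and the smoothing bias has order $b^2\log(1/b)$.

## 5. Conclusions

The error of a kernel geometric quantile is controlled by two bounded averages at the true quantile. Serial dependence therefore enters only through the variance of a kernel average, as it does for the mean and the volatility. Regularity of the error density is needed only to bound the smoothing bias. Since Theorem 3 is deterministic, it can be combined with any other dependence condition that supplies such a variance bound.

## Appendix A. Proofs

The proof of Theorem 4 uses only Theorem 3 and the following lemma.

**Lemma 1.** *Let $G$ be a bounded measurable function with bounded support. Let $g$ be measurable, with $\mathbb E|g(z,e_0)|^2$ bounded for $z$ near $x$. Put $m(z)=\mathbb Eg(z,e_0)$ and*

$$
T_n=\frac1N\sum_tG(V_t)\,g(X_t,e_t),\qquad \bar T_n=\frac1N\sum_tG(V_t)\,m(X_t).
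$$

*(a) Under (B0), if $m$ is continuous at $x$, then $T_n\to m(x)f(x)\int G$ in probability.*

*(b) Under (B1), if $G=K$ and $m(z)=L(z-x)+O(|z-x|^2)$ for a linear map $L$, then $\bar T_n=o_{\mathbb P}(N^{-1/2})$ and $T_n=O_{\mathbb P}(N^{-1/2})$.*

*Proof.* We may take $g$ scalar. Let $\bar m=\sup\{|m(x-bv)|:G(v)\ne0\}$. We claim that, for large $n$,

$$
\begin{gathered}
\mathbb E\bar T_n=\int G(v)\,(mf)(x-bv)\,dv,\qquad \|T_n-\bar T_n\|\le CN^{-1/2},\\
\|\bar T_n-\mathbb E\bar T_n\|\le C\bar m\,\big(N^{-1/2}+\Lambda_n^{1/2}/n\big).
\end{gathered}\tag{A.1}
$$

The first formula is a change of variables. The second holds because the summands of $T_n-\bar T_n$ are independent and centered given the covariates, and $\mathbb EG(V_t)^2\le Cb^k$.

For the third, write $W_t=G(V_t)m(X_t)=w(X_t)$ and $W=\sum_{t=1}^nW_t$. We have $\mathcal P_lW_t=0$ for $t<l$. For $t=l,l+1$, use $\|\mathcal P_lW_t\|\le\|W_t\|\le C\bar m\,b^{k/2}$. For $t\ge l+2$, conditioning first on $\mathcal F_{t-1}$ and using Minkowski's inequality gives

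$$
\|\mathcal P_lW_t\|=\Big\|\int w(z)\,\mathcal P_lf(z\mid\mathcal F_{t-1})\,dz\Big\|\le C\bar m\,b^k\theta_{t-1-l}.
$$

Summing over $t$,

$$
\|\mathcal P_lW\|\le C\bar m\times
\begin{cases}
b^{k/2}+b^k\Theta_{2n}, & |l|\le n,\\
b^k(\Theta_{n+j}-\Theta_j), & l=-j-1,\ j\ge n.
\end{cases}
$$

The tail $\sigma$-field $\bigcap_l\mathcal F_l$ is trivial, so $W-\mathbb EW=\sum_{l\le n}\mathcal P_lW$, and the terms are orthogonal. Hence $\operatorname{Var}W\le C\bar m^2(N+b^{2k}\Lambda_n)$, which proves (A.1).

Part (a) follows at once. In part (b), $(mf)(x-bv)=-bf(x)Lv+O(b^2)$ and $K$ is symmetric, so $\mathbb E\bar T_n=O(b^2)$. Also $\bar m=O(b)$. Since $k\ge1$, (B1) gives

$$
\sqrt N\,\|\bar T_n\|\le C\big[(nb^{k+4})^{1/2}+b+(b^{k+2}\Lambda_n/n)^{1/2}\big]\to0 .
$$

The bound for $T_n$ then follows from (A.1). ∎

**Proof of Theorem 1.** Lemma 1(a) gives $\hat f\to f(x)$ and $N^{-1}\sum_tK_tY_t\to\mu(x)f(x)$ in probability. This proves (i).

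For (ii), Lemma 1(b) with $m(z)=\mu(z)-\mu(x)$ gives

$$
\sqrt N\,\hat f\,[\hat\mu(x)-\mu(x)]=U_n+o_{\mathbb P}(1),\qquad U_n=N^{-1/2}\sum_tK_t\,\sigma(X_t)e_t .
$$

The characteristic function $\varphi$ of $e_0$ satisfies $\log\varphi(w)=-\frac12w^\top\mathbb V_ew+o(|w|^2)$ as $w\to0$. Fix $s\in\mathbb R^p$. The vectors $w_t=N^{-1/2}K_t\sigma(X_t)^\top s$ satisfy $|w_t|\le CN^{-1/2}|K_t|$, so

$$
\mathbb E\big[e^{i\langle s,U_n\rangle}\mid\{X_t\}\big]=\prod_t\varphi(w_t)
=\exp\Big(-\frac1{2N}\sum_tK_t^2\,\big[s^\top\Upsilon(X_t)s+o(1)\big]\Big),
$$

where the $o(1)$ is uniform in $t$ and in the covariates. By Lemma 1(a) with $G=K^2$, this converges in probability to $\exp(-\frac12\phi_Kf(x)s^\top\Upsilon(x)s)$. By bounded convergence, $U_n\to\mathcal N_p(0,\phi_Kf(x)\Upsilon(x))$ in distribution. Slutsky's theorem and $\sqrt N\,b^2\to0$ finish the proof. ∎

**Proof of Theorem 2.** Write $\hat\mu(x-bv)-\mu(x)=A_n(v)/D_n(v)$, where

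$$
A_n(v)=\frac1N\sum_tK(V_t-v)(Y_t-\mu(x)),\qquad D_n(v)=\frac1N\sum_tK(V_t-v).
$$

For each $v$, Lemma 1(a) gives $A_n(v)\to0$ and $D_n(v)\to f(x)$ in probability. On $\{|v|\le R\}$, both functions have Lipschitz constant at most $CB_n$, where

$$
B_n=\frac1N\sum_t\mathbf 1\{|V_t|\le2R\}\,(1+|Y_t-\mu(x)|)=O_{\mathbb P}(1).
$$

Taking a finite $\varepsilon$-net of this ball, and letting $n\to\infty$ and then $\varepsilon\to0$, shows that both convergences are uniform. Thus $\gamma_n=\max_{t:K_t\ne0}|\hat\mu(X_t)-\mu(x)|\to0$ in probability, and

$$
\Big|\hat f\,\hat\Sigma(x)-\frac1N\sum_tK_t(Y_t-\mu(x))^{\otimes2}\Big|\le CB_n(\gamma_n+\gamma_n^2)=o_{\mathbb P}(1).
$$

Restricting $\mathbb E|Y_0|^4<\infty$ to the event that $X_0$ is near $x$ shows that $\mathbb E|e_0|^4<\infty$. So Lemma 1(a) applies to the last average, whose limit is $f(x)\Sigma(x)$. ∎

**Proof of Theorem 3.** For $a\in\mathbb R^p$, put $\alpha=|a-h|$ and $\beta=\langle S(a),a-h\rangle=|a|-\langle S(a),h\rangle$. Then

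$$
\alpha^2-\beta^2=|h|^2-\langle S(a),h\rangle^2,\qquad |\beta|\le\alpha\le(1+|a|)(1+|h|).
$$

Since $\alpha^2-\beta^2\le2\alpha(\alpha-\beta)$, we obtain

$$
|a-h|-|a|+\langle S(a),h\rangle=\alpha-\beta\ \ge\ \frac{h^\top J(a)h}{2(1+|h|)} .
$$

Take $a=Y_t-q$, multiply by $K_t/N$ and sum. This gives

$$
0\ \ge\ M_n(q+h)-M_n(q)\ \ge\ -\langle Z_n(q),h\rangle+\frac{h^\top H_n(q)h}{2(1+|h|)} ,
$$

and the Cauchy–Schwarz inequality gives the claim. ∎

**Proof of Theorem 4(i).** Put

$$
a_z(y)=\mu(z)+\sigma(z)y-q_0,\qquad m(z)=\mathbb ES(a_z(e_0))+u ,
$$

so that $Y_t-q_0=a_{X_t}(e_t)$. The vector $a_x(e_0)$ has a density, which has three consequences.

* The functions $m(z)$ and $\mathbb EJ(a_z(e_0))$ are continuous at $x$, by bounded convergence.
* The function $M$ is differentiable at its minimizer $q_0$ with gradient $-m(x)$, again by bounded convergence. Hence $m(x)=0$.
* The matrix $\mathbb EJ(a_x(e_0))$ is positive definite. Indeed, for $h\ne0$, we have $h^\top J(a)h>0$ off the line $\mathbb Rh$, which is a null set because $p\ge2$.

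By Lemma 1(a), $Z_n(q_0)\to0$ and $H_n(q_0)$ tends to a positive definite matrix, both in probability. Theorem 3 with $q=q_0$ and $h=\hat q-q_0$ then gives $|h|/(1+|h|)\to0$ in probability. This proves (i). It also shows that, with probability tending to one,

$$
|\hat q-q_0|\le C\,|Z_n(q_0)|. \tag{A.2}
$$

∎

**Proof of Theorem 4(ii).** By (A.2) and Lemma 1(b), it suffices to show that

$$
m(z)=m(x)+L(z-x)+O(|z-x|^2)\quad\text{for some linear map }L. \tag{A.3}
$$

*Condition (S) implies (D).* By (S) and part (i), the average $N^{-1}\sum_tK_t(\delta/2-|Y_t-q_0|)_+$ is zero with probability tending to one. By Lemma 1(a), its limit is $f(x)\,\mathbb E(\delta/2-|a_x(e_0)|)_+$, which must therefore vanish. Since $a_x(y)=\sigma(x)(y-y_0)$, we get $f_e=0$ almost everywhere near $y_0$. So (D) holds with $c=0$.

*Condition (D) implies (A.3).* Write $f_e=r+c\chi$, where $\chi$ is smooth, compactly supported and equal to one for $|y-y_0|\le1$. With $\kappa(y)=1+|y-y_0|^{-1}$, condition (D) gives $\int\kappa^2|r|<\infty$.

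For all $a\ne0$ and all $d$,

$$
|DS(a)|\le C/|a|,\qquad |S(a+d)-S(a)-DS(a)d|\le C|d|^2/|a|^2 .
$$

To check this, scale to $|a|=1$, then use Taylor's formula for $|d|\le\frac12$ and $|S|\le1$ otherwise.

Take $a=a_x(y)$ and $d=a_z(y)-a_x(y)$. Near $x$, the first two derivatives of $d$ in $z$ are bounded by $C(1+|y|)$, which is at most $C\kappa(y)|a|$. Therefore, uniformly in $y\ne y_0$,

$$
S(a_z(y))=S(a_x(y))+L_y(z-x)+O\big(\kappa(y)^2|z-x|^2\big),\qquad |L_y|\le C\kappa(y),
$$

with $L_y$ linear. Integrating shows that $\int S(a_z(y))\,r(y)\,dy$ has an expansion of the form (A.3). This settles the case $c=0$, and hence the theorem under (S).

If $c\ne0$, the remaining term is $c$ times

$$
\int S(a_z(y))\,\chi(y)\,dy=\int S(a)\,\frac{\chi\big(\sigma(z)^{-1}(a+q_0-\mu(z))\big)}{\det\sigma(z)}\,da .
$$

For $z$ near $x$, the last integrand is supported in a fixed compact set and has bounded first and second derivatives in $z$. So this term has such an expansion too. ∎

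**Proof of Proposition 1.** The data follow (1) with $\mu(z)=(z+\frac12,\frac12)^\top$, $\Sigma=I/12$ and $\Lambda_n=0$. Since $nb^5=1/\log n$, (B1) holds. The choice of $u$ gives $|u|<1$ and $\nabla M(0)=0$, so $q_0=0$. Let

$$
F(z)=\int_0^1\sqrt{z^2+s^2}\,ds=\tfrac12\sqrt{1+z^2}+\tfrac12z^2\operatorname{arsinh}(1/|z|).
$$

The first coordinate of $m(z)=\mathbb ES((z,0)^\top+\xi_0)+u$ is

$$
u_1+F(1+z)-F(z)=F'(1)z-\tfrac12z^2\log(1/|z|)+O(z^2).
$$

By (A.1), the first coordinate of $Z_n(0)$ equals

$$
-\tfrac12\psi_Kb^2\log(1/b)+O(b^2)+O_{\mathbb P}(N^{-1/2}).
$$

As $\sqrt N\,b^2\log(1/b)\to\infty$, it follows that $\sqrt N\,|Z_n(0)|\to\infty$ in probability.

Since $0\in\partial M_n(\hat q)$, there are vectors $s_t$ with $|s_t|\le1$ and $\sum_tK_t(s_t+u)=0$, where $s_t=S(Y_t-\hat q)$ whenever $Y_t\ne\hat q$. In all cases $|S(Y_t)-s_t|\le2|\hat q|/|Y_t|$. Hence

$$
|Z_n(0)|\le2|\hat q|\cdot\frac1N\sum_t\frac{K_t}{|Y_t|}.
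$$

The last average is $O_{\mathbb P}(1)$, because $\mathbb E(|Y_t|^{-1}\mid X_t)\le1+\int_{|y|\le1}|y|^{-1}dy=1+2\pi$. Thus $\sqrt N\,|\hat q|\to\infty$ in probability. ∎
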